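# Self-Distillation of Gaussian Process Classifiers Is a Universal Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a Gaussian process classifier can learn by being refitted to its own predictions with its kernel frozen. We study the data-centric self-distillation of Borup and Andersen, which uses the continuous Bernoulli likelihood, and run it on unlabeled transfer inputs. With a suitably scaled linear kernel and random transfer inputs, we show that it performs exact empirical risk minimization over any finite class, even though the labels are used only once. On the Boolean cube it identifies one relevant coordinate among $d$ from $O(\log d)$ noisy labels, whereas every kernel method needs $\Omega(d)$. With a general prior, we show that it simulates, with polynomial overhead, every efficient learning algorithm whose output is a linear combination of fixed features. This restriction on the output is necessary. To our knowledge, these results give the first exponential separation between self-distillation with a frozen kernel and all kernel methods.

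## 1 Introduction and Problem Setting

In this paper we ask whether self-distillation can learn anything that a better choice of hyperparameters could not. For kernel regression, self-distillation is a spectral filter applied to the labels (Mobahi et al., 2020; Borup and Andersen, 2021). Borup and Andersen (2023) introduced four versions for Gaussian processes (GPs): data-centric and distribution-centric, each for regression and for classification. They reduced three of them, exactly or approximately, to a filter or a single fit. For the fourth, data-centric classification with the continuous Bernoulli likelihood, they found no closed form.

We show that the fourth scheme is of a different kind. The other three obey the classical lower bound for kernel methods, whatever the kernel and the number of steps. The fourth escapes this bound when its students are fitted on unlabeled *transfer inputs*, as is common in distillation (Hinton et al., 2015). These inputs need not carry any information about the target.

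**Self-distillation with the linear kernel.** In regression, repeated distillation keeps the basis function with the largest *prior variance*. We show that in classification it can instead keep the basis function with the largest *correlation with the labels*. The teacher may be barely better than chance, and a later student still equals the Bayes classifier.

**Self-distillation with a general prior.** Every student is, up to the prior mean, a linear combination of kernel functions centered at the transfer inputs. We show that this is the only restriction. Any efficient rule for choosing the coefficients can be carried out by self-distillation under one fixed prior.

The **contributions** are the following.

- We prove that self-distillation with a linear kernel selects the feature best correlated with the labels (Theorem 3.3). It therefore minimizes the empirical risk over any finite class, for any data distribution (Corollary 3.4).
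- We deduce an exponential saving in labels over all kernel methods, for the ordinary linear kernel and uniform inputs (Corollary 3.5).
- We prove that self-distillation simulates every efficient learning algorithm with a linear output (Theorem 4.1).

Section 2 defines the scheme and recalls the lower bound. Sections 3 and 4 treat the linear kernel and general priors, and Section 5 discusses earlier work. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Data-centric self-distillation for GP classification

We observe a sample $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ with $y_i\in\{\pm1\}$, and transfer inputs $z_1,\dots,z_N$. Let $\sigma$ be the logistic function, and fix a prior $\mathcal{GP}(m,k)$.

The teacher $f_1$ is the ordinary GP classifier fitted to $\mathcal D$. For $t\ge1$, the student $f_{t+1}$ is fitted to the targets $\sigma(f_t(z_a))$, $a\le N$, with the same prior and the continuous Bernoulli likelihood (Loaiza-Ganem and Cunningham, 2019). Each $f_t$ is the mean of the Laplace approximation, that is, the posterior mode. It classifies by $\operatorname{sign}f_t$, with $\operatorname{sign}0=1$. When the transfer inputs are the labeled inputs, this is the scheme of Borup and Andersen (2023), with the plug-in targets described in their appendix.

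We use priors of finite rank, written as
$$f=2u,\qquad u(x)=\mu(x)+\psi(x)\cdot w,\qquad w\sim\mathcal N(0,\Lambda^{-1}).$$
Put
$$q(u)=\tanh u=2\sigma(2u)-1,\qquad L(u)=\coth u-1/u .$$
The Bernoulli log-likelihood of a target $(1+\bar y)/2$ is $\bar yu-\log(2\cosh u)$. The continuous Bernoulli adds the logarithm of its normalizing constant, which is $2u\coth u$ (Borup and Andersen, 2023). This gives $\bar yu-\log(\sinh u/u)$. Both log-likelihoods are concave, so the modes are the unique solutions of
$$\Lambda w_1=\sum_{i=1}^n\psi(x_i)\big[y_i-q(u_1(x_i))\big],\tag{1}$$
$$\Lambda w_{t+1}=\sum_{a=1}^N\psi(z_a)\big[q(u_t(z_a))-L(u_{t+1}(z_a))\big].\tag{2}$$

The labels do not appear in (2). With the ordinary Bernoulli likelihood, $L$ would be replaced by $q$, and $w=0$ would be the only fixed point. The nonzero fixed points used below exist because of the normalizing constant, whose logarithmic derivative is $q-L$.

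### 2.2 The limit of kernel methods

In the *coordinate problem*, $x$ is uniform on $\{\pm1\}^d$. For an unknown index $j^*$, the label equals $x_{j^*}$ with probability $(1+\varepsilon)/2$ and $-x_{j^*}$ otherwise, independently of $x$. The following bound is standard (see Section 5).

**Proposition 2.1.** *Suppose that a method outputs a function $f$ in a linear space of dimension $D\le d$ which may depend on all labeled and unlabeled inputs, but not on the labels. Then, for a new input $x$ and on average over $j^*$,*
$$\mathbb P\big(\operatorname{sign}f(x)\ne x_{j^*}\big)\ \ge\ \frac12-\sqrt{\frac{D\log(ed/D)}{2d}} .$$

By a *kernel method* we mean one with $f\in m+\operatorname{span}\{k(x_i,\cdot)\}_{i\le n}$, where $m$ and $k$ do not depend on the labels. The loss is arbitrary. Such a method has $D\le n+1$, so it needs $\Omega(d)$ labels to reach error $1/4$.

This covers both distribution-centric schemes, whose updates stay in that span. Data-centric regression also has $D\le n+1$, with any transfer inputs, because its output is affine in the labels.

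## 3 Self-Distillation with the Linear Kernel

Let $\phi$ be a feature map with values in $[-2,2]^M$, $M\ge2$, and take
$$m=0,\qquad k(x,x')=\frac\lambda N\,\phi(x)\cdot\phi(x'),\qquad 6<\lambda\le 6.25 .\tag{3}$$
Thus $\psi=\phi$ and $\Lambda=\kappa NI$, where $\kappa=4/\lambda\in[0.64,2/3)$. Write $\nu=2/3-\kappa$ and $p(u)=\kappa u+L(u)$. In this section and its proofs, $c$ and $C$ denote positive constants depending only on $\lambda$, and $N\ge 3$.

### 3.1 Sparsification

Assume that the transfer features $\zeta_a=\phi(z_a)$ are independent and uniform on $\{\pm1\}^M$. As $N\to\infty$, equation (2) becomes $w_{t+1}=T(w_t)$, where
$$T=P^{-1}\circ Q,\qquad P(w)=\mathbb E[\zeta\,p(\zeta\cdot w)],\qquad Q(w)=\mathbb E[\zeta\,q(\zeta\cdot w)].$$
The derivative of $T$ at the origin is $I/(\kappa+1/3)$, so the origin repels when $\lambda>6$. All features have the same prior variance, but $T$ favors those whose weights are already large.

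**Lemma 3.1.** *For $\|w\|\le2/5$ we have $T(w)_j=A_jw_j$, with multipliers $A_j=A_j(w)$ such that:*

**(A)** *$A_j\ge(1-\|w\|^2)/(1-\nu)$ for all $j$, and $\|T(w)\|\le0.398$;*

**(B)** *$A_j\le A_i\big(1-\tfrac1{10}(w_i^2-w_j^2)\big)$ whenever $|w_i|\ge|w_j|$.*

Say that a nonzero vector $v$ has *leader* $j^*$ with *gap* $\gamma\in(0,1]$ if $|v_j|\le(1-\gamma)|v_{j^*}|$ for all $j\ne j^*$. The leader eventually dominates, even if each step is inexact.

**Lemma 3.2.** *Let $w_1$ have leader $j^*$ with gap $\gamma$. Let $B\ge\log(2M/\gamma)$ and $e^{-B}\le\|w_1\|\le2/5$. Suppose that*
$$\|w_{t+1}-T(w_t)\|\le\delta\|w_t\|\quad\text{whenever }\|w_t\|\le2/5,\qquad\text{where}\quad\delta\le\frac{c\gamma}{M^{3/2}B}.$$
*Then for all $t\ge CMB$, the weight $w_{t,j^*}$ has the sign of $w_{1,j^*}$, and*
$$\sum_{j\ne j^*}|w_{t,j}|<\tfrac12|w_{t,j^*}| .\tag{4}$$

This leads to the main result of the section.

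**Theorem 3.3.** *Consider the prior (3), with transfer features independent and uniform on $\{\pm1\}^M$. Let $\gamma\in(0,1]$ and*
$$N\ge C\max\{\gamma^{-2}M^4\log^3N,\ \gamma^{-1}nM^{3/2}\}.$$
*With probability at least $1-1/N$ over the transfer features, the following holds simultaneously for all samples of size $n$. If $s=\sum_iy_i\phi(x_i)$ has leader $j^*$ with gap $\gamma$ and $|s_{j^*}|\ge1$, then for every $t\ge CM\log N$, the weight $w_{t,j^*}$ has the sign of $s_{j^*}$ and (4) holds.*

No early stopping is needed, and no hyperparameter changes between steps.

### 3.2 Empirical risk minimization

Let $h_1,\dots,h_M$ be any classifiers with values in $\{\pm1\}$, and let $\mathcal H=\{\pm h_1,\dots,\pm h_M\}$. Define
$$\phi_j(x)=\Big(1+\frac j{2nM}\Big)h_j(x).\tag{5}$$
The factors only break ties. Without them, (3) is a multiple of the covariance of a uniformly chosen member of $\mathcal H$. We take $n$ odd, so that no empirical correlation vanishes.

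**Corollary 3.4.** **(A)** *Adjoin $N\ge Cn^2M^6\log^3N$ synthetic transfer inputs whose features are independent random signs, and use (3) and (5). With probability at least $1-1/N$, for every sample of size $n$ and every $t\ge CM\log N$, the classifier $\operatorname{sign}f_t$ is, on the original input space, an empirical risk minimizer over $\mathcal H$.*

**(B)** *Suppose instead that the transfer inputs are drawn independently from the input distribution $P_X$, which has no atoms. Let $\alpha\in(0,1)$ and $\alpha N\ge Cn^2M^6\log^3N$. There is a zero-mean prior, depending only on $\mathcal H,P_X,n,N,\alpha,\lambda$, with the following property. With probability at least $1-n\alpha-3/(\alpha N)$, every $\operatorname{sign}f_t$ with $t\ge CM\log N$ equals an empirical risk minimizer outside a fixed set of probability $\alpha$.*

By Hoeffding's inequality, an empirical risk minimizer has risk within $\sqrt{2\log(2M/\eta)/n}$ of the best in $\mathcal H$, with probability at least $1-\eta$. This requires no assumption on the labels, and it is the minimax order for finite classes.

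### 3.3 Illustrative Example

In the coordinate problem, the raw inputs already have the distribution required by Theorem 3.3, so nothing has to be designed.

**Corollary 3.5.** *In the coordinate problem, use $m=0$ and $k(x,x')=\lambda\,x\cdot x'/N$. Let $n\ge18\varepsilon^{-2}\log(2d/\eta)$ and $N\ge Cd^4\log^3N$. Suppose that either*

**(A)** *the transfer inputs are $N\ge Cnd^{3/2}$ further unlabeled inputs, or*

**(B)** *the transfer inputs are the labeled inputs, so that $N=n$, and $\varepsilon\le1/5$, $\eta\ge1/N$.*

*Then with probability at least $1-\eta-1/N$, we have $\operatorname{sign}f_t(x)=x_{j^*}$ for every $x$ and every $t\ge Cd\log N$.*

Fix $\varepsilon$ and $\eta$ in (A). Self-distillation then recovers the Bayes classifier exactly from $O(\log d)$ labels. This order is optimal, since each label carries at most one bit. With the same labels, every kernel method disagrees with the Bayes classifier with probability at least $\frac12-O(d^{-1/2}\log d)$, by Proposition 2.1. This includes the teacher, and kernels built from the unlabeled inputs.

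Part (B) shows that the same selection occurs in the original scheme, with no additional inputs, as soon as $n\varepsilon^2$ is of order $\log d$. In both parts the kernel is rotation invariant. The conclusion therefore persists if all inputs are multiplied by an unknown orthogonal matrix.

## 4 Self-Distillation with a General Prior

### 4.1 Universality

By (2), every student lies in $m+\operatorname{span}\{k(z_a,\cdot)\}_{a\le N}$. Self-distillation can therefore only imitate algorithms whose output is linear in a fixed list of features. For example, Proposition 2.1 shows that the coordinate problem requires $N=\Omega(d)$ under any prior. We now prove the converse.

Let $\mathcal X=\{0,1\}^d$, and fix features $\phi_1,\dots,\phi_M:\mathcal X\to[-1,1]$. A *learning algorithm of size $S$* is a Boolean circuit with at most $S$ gates of fan-in at most two, counting inputs and outputs. It maps a sample $\mathcal D$ of size $n$, listed in sorted order, to a vector $v\in\{0,1\}^M$. Its predictor is
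$$\mathcal A(\mathcal D)=\sum_{j=1}^Mv_j\phi_j .$$
Signed weights with several bits are obtained by repeating each feature with multipliers $\pm2^{-l}$. For a randomized algorithm, the seed is drawn in advance. Call a sample *consistent* if no input occurs with both labels.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal A$ be a learning algorithm of size $S$, and let $\tau\in(0,1)$. Let $Z$ be any finite set of at least $(2S/\tau)^C$ transfer inputs, taken from $\mathcal X$ or adjoined to it. Then there are a prior $\mathcal{GP}(m,k)$ and a number $\Gamma>0$, depending only on $\mathcal A$, $\tau$ and $Z$, such that*
$$\sup_{x\in\mathcal X\setminus Z}\big|\Gamma f_t(x)-\mathcal A(\mathcal D)(x)\big|\le\tau$$
*for every consistent sample $\mathcal D$ of size $n$ with inputs outside $Z$, and every $t\ge(2S/\tau)^C$.*

The prior is explicit and does not depend on the labeled sample. A nonzero mean is needed in general, because with $m=0$, reversing all labels reverses every $f_t$.

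In the construction, the teacher writes a faint linear sketch of the sample onto some transfer inputs. The continuous Bernoulli likelihood amplifies this sketch into bits. Other transfer inputs rest just short of a tipping point and are tipped by their neighbors, which evaluates the circuit gate by gate.

### 4.2 Illustrative Example

Taking the coordinates and a constant as features, the theorem applies to finite-precision versions of the Lasso, of boosting over coordinates, and of Winnow (Littlestone, 1988). Their label complexities thus become available to a GP with a frozen kernel.

If a list of test inputs outside $Z$ is fixed in advance, take their indicator functions and the negatives of these as features. The restriction to linear outputs then disappears. On that list, self-distillation reproduces the predictions of *any* polynomial-time learner, including Gaussian elimination for parities and the training of a neural network.

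## 5 Related Works

**Self-distillation.** Mobahi et al. (2020) and Borup and Andersen (2021) proved that self-distillation in kernel regression sparsifies the eigenbasis of the kernel. Lemma 3.1(B) is a counterpart in which the labels decide what survives. Pareek et al. (2024), Dang et al. (2026) and Lecoiu et al. (2026) establish gains over tuned ridge regression and optimality among spectral estimators. For fixed hyperparameters these estimators are linear in the labels, so Proposition 2.1 applies to them.

**Self-training.** Frei et al. (2022) show that self-training turns a classifier with small constant error into a nearly optimal one in a mixture model. Takanami et al. (2025) and Javanmard et al. (2025) analyze repeated retraining on Gaussian mixtures, and Azar and Nadler (2024) prove benefits of unlabeled data for sparse mixtures. In these models the input distribution determines the target up to sign, whereas in Corollary 3.5 it is the same for all $d$ targets. Chen et al. (2020) are closest in mechanism: they show that self-training removes Gaussian spurious features from a classifier that is already fairly accurate.

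**Lower bounds for kernels.** Proposition 2.1 is a version of the dimension arguments of Ben-David et al. (2002), Warmuth and Vishwanathan (2005) and Kamath et al. (2020). We include its proof only for completeness.

**Selection and simulation.** The amplification of the largest coordinate by a cubic term is familiar from blind equalization (Benveniste et al., 1980), independent component analysis (Hyvärinen, 1999) and the tensor power method (Anandkumar et al., 2014). It also appears in Hopfield networks near the critical temperature (Amit et al., 1985). Our comparison of two coordinates follows Eaton (1970). Theorem 4.1 is in the spirit of the universality of stochastic gradient descent on designed networks (Abbe and Sandon, 2020). Symmetric networks and threshold dynamics are known to simulate circuits (Šíma and Orponen, 2003; Goles et al., 2013), and our one-way wires adapt that idea. What is new here is that these mechanisms are realized, with polynomial bounds, by exact refitting under a single GP prior.

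## 6 Conclusion

Data-centric self-distillation for GP classification cannot be replaced by tuning a kernel method. Given enough unlabeled inputs, it minimizes empirical risk under a linear kernel, and under a suitable prior it carries out any efficient learning algorithm with a linear output.

These results describe the power of the method and do not give a practical algorithm. The range of $\lambda$ and the polynomial exponents are not optimized, and the priors in Corollary 3.4(B) and Theorem 4.1 are engineered. It remains open how many transfer inputs the linear kernel needs, between $d$ and roughly $d^4$, and which richer classes can be learned with standard kernels.

## A Proofs from main text

The functions $q$ and $L$ are odd, strictly increasing and bounded by $1$ in absolute value. They have the expansions
$$q(u)=\sum_{k\in\mathbb Z}\frac1{u-i\pi(k+\frac12)},\qquad L(u)=\sum_{k\ne0}\frac1{u-i\pi k},$$
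summed symmetrically. Termwise differentiation shows that all derivatives are bounded on $\mathbb R$, and that each derivative of odd order is largest in absolute value at $0$. Hence
$$q'\le1,\quad|q'''|\le2,\quad|q^{(5)}|\le16,\quad L'\le\tfrac13,\quad|L'''|\le\tfrac2{15}.$$
Taylor's theorem then gives
$$1-u^2\le q'(u)\le1-u^2+\tfrac23u^4,\qquad q'''(u)\le-2+8u^2,\qquad L'(u)\ge\tfrac13-\tfrac1{15}u^2.\tag{6}$$

### A.1 Proof of Proposition 2.1

Condition on the inputs, the label flips and any internal randomness. Let $f^{(j)}$ be the output when $j^*=j$. These functions lie in one space of dimension $D$, so $f^{(j)}(x)=v_j\cdot\Psi(x)$ with $v_j,\Psi(x)\in\mathbb R^D$.

By Sauer's lemma, $(\operatorname{sign}(v_j\cdot\Psi))_{j\le d}$ ranges over a set $\Pi$ of at most $(ed/D)^D$ vectors as $\Psi$ ranges over $\mathbb R^D$. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E_x\sum_jx_j\operatorname{sign}f^{(j)}(x)\le\mathbb E_x\max_{\pi\in\Pi}x\cdot\pi\le\sqrt{2dD\log(ed/D)} .$$
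The left side is $d$ times one minus twice the average error. ∎

### A.2 Proof of Lemma 3.1

The Jacobians satisfy $DP\succeq\kappa I$ and $0\preceq DQ\preceq I$. Hence $T$ is well defined and $\kappa^{-1}$-Lipschitz, with $T(0)=0$. It commutes with signed permutations of the coordinates. Write $w'=T(w)$, $r=\|w\|$ and $r'=\|w'\|$.

Let $U$ be uniform on $[-1,1]$ and independent of $\zeta$. For $g\in\{p,q\}$ put
$$g_j(w)=\mathbb E\,g'(Y_j),\qquad Y_j=w_jU+\sum_{l\ne j}w_l\zeta_l .$$
Averaging over $\zeta_j$ gives $\mathbb E[\zeta_jg(\zeta\cdot w)]=w_jg_j(w)$. Thus $w'_j=A_jw_j$ with $A_j=q_j(w)/p_j(w')$.

**(A)** The variance $v$ of $Y_j$ lies in $[r^2/3,r^2]$, and $\mathbb EY_j^4\le3v^2$. By (6) and $r^2\le0.16$,
$$1-r^2\le q_j(w)\le1-v+2v^2\le1-0.29r^2,\qquad 1-\nu-\tfrac1{15}r'^2\le p_j(w')\le1-\nu .\tag{7}$$
This gives the lower bound on $A_j$. Since $\nu\le2/75$ and $r'\le r/\kappa\le0.625$, we have $p_j(w')\ge0.94$. Hence $r'\le r/0.94$, and $r'^2/15\le0.08r^2$. Therefore
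$$r'\le\frac{r(1-0.29r^2)}{1-\nu-0.08r^2}.$$
The right side increases on $[0,2/5]$ and is below $0.398$ at $r=2/5$.

**(B)** Let $a=|w_i|\ge b=|w_j|$, $X=\sum_{l\ne i,j}w_l\zeta_l$, and $\tilde g(h)=\mathbb E\,g(h+X)$. The function $\tilde g$ is odd. For $a>b>0$,
$$g_i(w)=\frac{\tilde g(a+b)+\tilde g(a-b)}{2a},\qquad g_j(w)=\frac{\tilde g(a+b)-\tilde g(a-b)}{2b},$$
so that
$$g_i(w)-g_j(w)=-\frac{a^2-b^2}{2ab}\left[\frac{\tilde g(a+b)}{a+b}-\frac{\tilde g(a-b)}{a-b}\right].$$
Let $\xi$ have density $\frac32(1-\xi^2)$ on $[0,1]$. Since $\tilde g(0)=\tilde g''(0)=0$, integration by parts gives
$$\frac{d}{d(h^2)}\frac{\tilde g(h)}h=\frac{h\tilde g'(h)-\tilde g(h)}{2h^3}=\frac16\,\mathbb E\,\tilde g'''(\xi h).$$
Now let $h\ge0$ be random, with $h^2$ uniform on $[(a-b)^2,(a+b)^2]$ and with $\xi,h,X$ independent. That interval has length $4ab$, so
$$g_i(w)-g_j(w)=-\tfrac13(a^2-b^2)\,\mathbb E\,g'''(\xi h+X).\tag{8}$$
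This identity needs no bound on $\|w\|$, and it extends by continuity to $a\ge b\ge0$. Moreover,
$$\mathbb E(\xi h+X)^2=\tfrac15(a^2+b^2)+\mathbb EX^2\le r^2.$$

Put $\Delta=a^2-b^2$. By (6) and (8), $q_i(w)-q_j(w)\ge\frac13(2-8r^2)\Delta\ge0.24\Delta$. Since $q_i\le1$, we get $q_j(w)/q_i(w)\le1-0.24\Delta$.

Apply the Lipschitz bound for $T$ to $w$ and its reflections in the hyperplanes $w_i=\pm w_j$. This gives $|w_i'\mp w_j'|\le|w_i\mp w_j|/\kappa$, so $|w_i'^2-w_j'^2|\le\Delta/\kappa^2$. Using (8) at $w'$, together with $|p'''|\le2/15$,
$$\frac{p_i(w')}{p_j(w')}\le1+\frac{2\Delta}{45\cdot0.94\,\kappa^2}\le1+0.12\Delta .$$
Hence $A_j/A_i\le(1-0.24\Delta)(1+0.12\Delta)\le1-\Delta/10$. ∎

### A.3 Proof of Lemma 3.2

By symmetry, assume $j^*=1$ and $w_{1,1}>0$.

*The norm.* Put $r_t=\|w_t\|$. By Lemma 3.1(A) and induction, $r_{t+1}\le0.398+0.4\delta\le2/5$. The same lemma gives $r_{t+1}\ge0.8r_t$ always, and $r_{t+1}\ge(1+\nu/4)r_t$ when $r_t^2\le\nu/2$. So there is $t_0\le CB$ such that $r_t^2\ge\nu/4$ for all $t\ge t_0$.

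*The ratios.* Put $R_t=\max_{j\ne1}|w_{t,j}|/w_{t,1}$, and suppose that $w_{t,1}>0$ and $R_t\le1$. Then $r_t^2\le w_{t,1}^2(1+MR_t^2)$. By Lemma 3.1(B), $T$ sends a ratio $R$ to at most $R-w_{t,1}^2R(1-R^2)/10$, which is increasing in $R$. The error changes each coordinate by at most $\delta r_t$, while $T(w_t)_1\ge0.8w_{t,1}$. Hence $w_{t+1,1}>0$, and
$$R_{t+1}\le R_t-\frac{r_t^2R_t(1-R_t^2)}{10(1+MR_t^2)}+C\delta\sqrt{1+MR_t^2}.\tag{9}$$

Up to time $t_0$, the total increase is at most $C\delta\sqrt M\,B\le\gamma/2$. Thus $R_{t_0}\le1-\gamma/2$.

For $1/(4M)\le R\le1-\gamma/2$, the quantity $R(1-R^2)(1+MR^2)^{-3/2}$ is at least an absolute constant times $\gamma M^{-3/2}$. So for $t\ge t_0$ and $R_t$ in this range, the last term of (9) is at most half the subtracted term. Consequently,
$$R_{t+1}\le R_t-\frac cMR_t(1-R_t).$$
Thus $1-R_t$ grows geometrically until $R_t\le1/2$, and then $R_t$ decays geometrically, both at a rate of order $1/M$. We reach $R_t\le1/(4M)$ within $CM\log(2M/\gamma)$ further steps.

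Whenever $R_t\le1/(4M)$, inequality (9) gives $R_{t+1}\le1/(2M)$. Between these two levels $R_t$ decreases. Hence $R_t\le1/(2M)$ from then on, which implies (4). ∎

### A.4 Proof of Theorem 3.3

*The students.* Equation (2) reads $P_N(w_{t+1})=Q_N(w_t)$, where
$$P_N(w)=\kappa w+\frac1N\sum_a\zeta_aL(\zeta_a\cdot w),\qquad Q_N(w)=\frac1N\sum_a\zeta_aq(\zeta_a\cdot w).$$
Fix $g\in\{L,q\}$, a point $w$ and a unit vector $v$. The variables $g'(\zeta_a\cdot w)(\zeta_a\cdot v)^2$ are sub-exponential with an absolute constant. By Bernstein's inequality, their average is within $C\sqrt{M\log N/N}$ of its mean, except with probability $N^{-10M}$.

Take a union bound over $g$, over a $\frac14$-net of unit vectors $v$, and over an $N^{-2}$-net of the unit ball for $w$. There are at most $2(27N^2)^M$ choices. The Jacobians are $CM^{3/2}$-Lipschitz in $w$. So with probability at least $1-1/N$, both $\|DP_N-DP\|$ and $\|DQ_N-DQ\|$ are at most $\delta_0=C\sqrt{M\log N/N}$ on the unit ball. Integrating from the origin,
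$$\|P_N(w)-P(w)\|,\ \|Q_N(w)-Q(w)\|\le\delta_0\|w\|\qquad(\|w\|\le1).\tag{10}$$

Suppose that $\|w_t\|\le2/5$. Strong monotonicity of $P_N$ gives $\|w_{t+1}\|\le\|Q_N(w_t)\|/\kappa\le2\|w_t\|\le1$. Strong monotonicity of $P$ and (10) then give
$$\kappa\|w_{t+1}-T(w_t)\|\le\|P(w_{t+1})-Q(w_t)\|\le3\delta_0\|w_t\|.\tag{11}$$

*The teacher.* Equation (1) reads $\kappa Nw_1=s-\sum_i\phi(x_i)q(\phi(x_i)\cdot w_1)$. Taking the inner product with $w_1$ shows that $\kappa N\|w_1\|\le\|s\|$. Therefore
$$\|\kappa Nw_1-s\|\le4nM\|w_1\|\le\frac{7nM^{3/2}}N|s_{j^*}|\le\frac\gamma8|s_{j^*}| .$$
So $w_1$ has leader $j^*$ with gap $\gamma/2$, and $w_{1,j^*}$ has the sign of $s_{j^*}$. Also $N^{-3}\le\|w_1\|\le2n\sqrt M/(\kappa N)\le2/5$.

By (11) and the assumption on $N$, Lemma 3.2 applies with gap $\gamma/2$, $B=3\log N$ and $\delta=3\delta_0/\kappa$. ∎

### A.5 Proof of Corollary 3.4

**(A)** The sums $n_j=\sum_iy_ih_j(x_i)$ are odd integers in $[-n,n]$, and $|n_j|\le|s_j|\le|n_j|+\frac12$. Let $j^*$ be the largest index maximizing $|n_j|$.

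For any other maximizer, $|s_{j^*}|-|s_j|\ge|n_{j^*}|/(2nM)$. For a non-maximizer, $|s_{j^*}|-|s_j|\ge\frac12$. So $s$ has leader $j^*$ with gap $1/(3nM)$, and Theorem 3.3 applies.

The factors in (5) lie in $[1,2]$, so (4) gives $\operatorname{sign}f_t=\operatorname{sign}(n_{j^*})h_{j^*}$. The training error of $\pm h_j$ is $(n\mp n_j)/(2n)$, so this classifier minimizes it.

**(B)** Since $P_X$ has no atoms, there is a set $\mathcal U$ of probability $\alpha$, and a map from $\mathcal U$ to $\{\pm1\}^M$ that is uniformly distributed under $P_X(\cdot\mid\mathcal U)$. Let $\psi$ equal this map on $\mathcal U$, and equal $\phi/N$ elsewhere, with $\phi$ as in (5). Take $\mu=0$ and $\Lambda=\kappa\alpha NI$.

Except with probability $n\alpha+3/(\alpha N)$, three things hold:

- no labeled input lies in $\mathcal U$;
- the number $N'$ of transfer inputs in $\mathcal U$ satisfies $|N'-\alpha N|\le C\sqrt{\alpha N\log N}$;
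- these $N'$ inputs satisfy (10), with $N'$ in place of $N$.

Divide (2) by $N'$. The coefficient $\kappa$ changes by $O(\sqrt{\log N/(\alpha N)})$. The inputs outside $\mathcal U$ add to each side a monotone map that vanishes at $0$ and has Lipschitz constant at most $4M/(NN')$. So (10) and (11) hold with $\delta_0=C\sqrt{M\log N/(\alpha N)}$.

The estimate for the teacher in A.4 now gives $\|\kappa\alpha N^2w_1-s\|\le\gamma|s_{j^*}|/8$, with $\gamma=1/(3nM)$, and $N^{-3}\le\|w_1\|\le2/5$. Apply Lemma 3.2, and conclude as in (A) for inputs outside $\mathcal U$. ∎

### A.6 Proof of Corollary 3.5

Put $\beta=\sqrt{2\log(2d/\eta)/n}\le\varepsilon/3$. By Hoeffding's inequality, $\|s/n-\varepsilon e_{j^*}\|_\infty\le\beta$ with probability at least $1-\eta$. Then $s$ has leader $j^*$ with gap $1/2$, and $s_{j^*}$ is a positive integer. Part (A) follows from Theorem 3.3.

For (B), work also on the event (10). That bound is uniform in $w$, so reusing the inputs causes no difficulty. The teacher solves $\kappa w_1+Q_N(w_1)=s/n$. Since $\sqrt d\,\beta$ is small,
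$$\|w_1\|\le(\varepsilon+\sqrt d\,\beta)/\kappa\le\min\{2/5,\ 3\sqrt d\,\varepsilon\}.$$
By (10),
$$\big|(\kappa+q_j(w_1))w_{1,j}-s_j/n\big|\le\delta_0\|w_1\|\le\varepsilon/30,$$
and $0.84\le q_j(w_1)\le1$ by (7). Hence $w_{1,j^*}\ge\varepsilon/3\ge N^{-3}$, and $w_1$ has leader $j^*$ with gap $1/4$. Now apply (11) and Lemma 3.2. ∎

### A.7 Proof of Theorem 4.1

All constants in this proof are absolute.

**Step 1: A monotone circuit that reads linear statistics.** Regard each $x\in\mathcal X$ as an integer in $[1,2^d]$. Let $g$ range over the functions giving the binary digits of $x^l$, for $0\le l<2n$. The integers $\sum_iy_ig(x_i)\in[-n,n]$ determine the power sums $\sum_iy_ix_i^l$.

The power sums determine the signed measure $\sum_iy_i\delta_{x_i}$ in polynomial time, by Prony's method. The rank of their Hankel matrix is the number of atoms. A linear system gives the polynomial whose roots are the atoms, and these integer roots can be found in polynomial time. A Vandermonde system then gives the masses. For a consistent sample, this measure determines $\mathcal D$.

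A *sensor* $a$ consists of a function $g_a=\pm g$ and a half-integer $\theta_a$ with $|\theta_a|\le n+\frac12$. It is *true* if $\sum_iy_ig_a(x_i)>\theta_a$. The truth values of all sensors determine the integers above, and the negation of a sensor is again a sensor.

Compose the decoding with $\mathcal A$ and apply De Morgan's laws. We obtain a circuit of size polynomial in $S$, made of AND and OR gates with two inputs each. Its inputs are the sensors, and it has distinct output gates $o_1,\dots,o_M$ that compute $v_1,\dots,v_M$.

**Step 2: An undirected network.** Create one *site* for each sensor and each gate. An OR gate has threshold $\theta_a=\frac12$, and an AND gate has threshold $\frac32$.

Replace each wire by a path through two new sites. In the direction of the wire, its three edges have weights $1,2,1$, and its two sites have thresholds $\frac12,\frac32$. Both new sites inherit the truth value of the wire.

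Let $\omega_{ab}=\omega_{ba}$ be the edge weights, and let $V\ge n$ be the number of sites. Order the sites topologically. Inspecting the four kinds of non-sensor site gives two properties.

- **(F)** For a false non-sensor $a$, the edges to true sites have total weight at most $\theta_a-\frac12$.
- **(T)** For a true non-sensor $a$, the edges to earlier true sites have total weight at least $\theta_a+\frac12$. No neighbor of $a$ is a false sensor.

**Step 3: One site.** Take $\kappa=0.66$, $p(u)=\kappa u+L(u)$ and $H=p-q$. Then $H$ is odd, $H'(0)=-1/150$, and $H'''\ge1$ on $[-\frac14,\frac14]$ by (6). So on $[0,\frac14]$, the function $H$ is strictly convex and at least $-u/150+u^3/6$. It follows that
$$0<h:=\max_{[-1/4,0]}H<0.0006<H(\tfrac14).$$
Hence there are constants $-\frac14<u_-<0<r<u_+<\frac14$ such that
$$H(r)=0,\qquad H(u_-)=H(u_+)=h,\qquad H\le h\ \text{ on }[-\tfrac14,u_+].$$
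Moreover $H'(u_-)=0$, $H''(u_-)<0$, $H'(r)>0$ and $H'(u_+)>0$.

Consider an update $p(u')=q(u)+\beta$. Since $p$ and $q$ increase and $p'\le1$, two rules hold.

- *Barrier rule.* If $u\le U$ and $\beta\le H(U)$, then $u'\le U$. The same holds with all three inequalities reversed.
- *Progress rule.* If $\beta\ge H(u)$, then $u'-u\ge\beta-H(u)$.

**Step 4: The prior.** Let $\rho=c_0\tau/V$, where $c_0$ is a sufficiently small constant. The weight vector $w$ has one coordinate for each site. Put $\Delta=u_+-u_-$. Let $W_{ab}=\omega_{ab}/r$ if $a$ or $b$ is a sensor, and $W_{ab}=\omega_{ab}/\Delta$ otherwise. Take
$$\Lambda=\kappa I-\rho^4W .$$
The rows of $\rho^4W$ sum to at most $CV\rho^4\le\kappa/2$. So $\Lambda$ is symmetric and positive definite, and $\|\Lambda^{-1}\|_{\infty\to\infty}\le C$.

Define numbers $m_a$ and $\ell_a$ by
$$\begin{aligned}m_a&=-\rho^3\theta_a/\kappa,&\kappa m_a+\ell_a&=0&&\text{for sensors},\\ m_a&=u_--\rho,&\kappa m_a+\ell_a&=h-\rho^4\theta_a&&\text{for other sites}.\end{aligned}$$
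Let $K=\lceil V\rho^{-5}\rceil$ and $G=q(1)-L(1)>0$. Specify $\mu$ and $\psi$ as follows.

- For each site $a$, one transfer input has $\mu=m_a$ and $\psi=e_a$. Its latent value is $u_a=m_a+w_a$.
- $K$ further transfer inputs have $\mu=1$ and $\psi=\ell/(KG)$. They supply a nearly constant force to the students.
- Any remaining transfer inputs have $\mu=0$ and $\psi=0$.
- For $x\notin Z$, put $\mu(x)=0$ and
$$\psi(x)=\rho^3\sum_{a\text{ sensor}}g_a(x)e_a+\rho^2\sum_{j=1}^M\phi_j(x)e_{o_j}.$$

This uses $V+K$ transfer inputs, a number polynomial in $S/\tau$.

**Step 5: The teacher and the student equation.** Equation (1) gives $\|w_1\|_\infty\le Cn\rho^2\le\rho$. So every non-sensor starts in $[u_--2\rho,\,u_-]$. Also $|\psi(x_i)\cdot w_1|\le V\rho^3$. For a sensor $a$, coordinate $a$ of (1) therefore gives
$$\kappa u_{1,a}=\rho^3\Big(\sum_iy_ig_a(x_i)-\theta_a+O(nV\rho^3+V\rho^2)\Big).$$
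Thus true sensors start in $[\rho^3/4,\,r]$, and false sensors start at or below $-\rho^3/4$.

The right side of (2) has bounded coordinates, so $\|w_t\|_\infty\le C$ for all $t$. The latent value at the $K$ further inputs is therefore $1+O(\rho^5)$, and together they contribute $\ell_a+O(\rho^5)$ to coordinate $a$ of (2). Writing primes for time $t+1$, we obtain
$$p(u_a')=q(u_a)+\beta_a,\qquad\beta_a=\kappa m_a+\ell_a+\rho^4(Ww')_a+O(\rho^5).$$

Define the *activity* $\chi_a$ as $w_a/r$ for a sensor and $w_a/\Delta$ for any other site. For a non-sensor,
$$\beta_a=h+\rho^4\Big(\sum_b\omega_{ab}\chi_b'-\theta_a+O(\rho)\Big).\tag{12}$$
In particular, at all times,
$$|\beta_a|\le CV\rho^4\ \text{ for sensors},\qquad|\beta_a-h|\le CV\rho^4\ \text{ for other sites}.\tag{13}$$

**Step 6: The sensors settle.** Since $V\rho^4\le c_0\rho^3$, the barrier rule and (13) keep false sensors at or below $-\rho^3/4$, and keep true sensors in $[\rho^3/4,\,r+\rho]$.

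On $[\rho^3/4,\,r-\rho]$ we have $H\le-c\rho^3$ by convexity. By the progress rule, every true sensor reaches $r-\rho$ within $C\rho^{-3}$ steps. By the barrier rule, it never falls below this level again.

Next, $H(u_--2\rho)\le h-c\rho^2$ and $H(u_++\rho)\ge h+c\rho$. So every non-sensor stays in $[u_--2\rho,\,u_++\rho]$. At all times, then, every site has $\chi_a\le1+C\rho$, and every site other than a false sensor has $\chi_a\ge-C\rho$.

**Step 7: False sites stay off.** We show by induction that $u_a\le u_-$ for all false non-sensors. This holds at $t=1$. If it holds at time $t$, then (13) gives
$$p(u_a')\le q(u_-)+h+CV\rho^4=p(u_-)+CV\rho^4 .$$
Since $p'\ge\kappa$, these sites have $\chi'_a\le C\rho$. The false sensors satisfy the same bound by Step 6. By (F) and (12),
$$\beta_a\le h+\rho^4\big(-\tfrac12+CV\rho\big)\le h=H(u_-).$$
The barrier rule gives $u_a'\le u_-$, which completes the induction.

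**Step 8: True sites turn on.** Let $a$ be a true non-sensor. Suppose that all earlier true sites have activity at least $1-C\rho$ from some time on. From that time, (T) and (12) give
$$\beta_a\ge h+\rho^4\big(\tfrac12-CV\rho\big)\ge h+\rho^4/4 .$$
Since $H\le h$ on $[-\frac14,u_+]$, the value $u_a$ rises by at least $\rho^4/4$ per step until it reaches $u_+$. This takes at most $C\rho^{-4}$ steps. By the barrier rule it stays at or above $u_+$, so $\chi_a\ge1$ from then on.

Step 6 starts the induction along the topological order. All true sites are therefore on after $CV\rho^{-4}$ steps, a number polynomial in $S/\tau$.

**Step 9: The output.** From that time on, Steps 6 to 8 give $w_{t,o_j}=\Delta v_j+O(\rho)$ for every $j$. The sensor coordinates are bounded. For $x\notin Z$, the definition of $\psi$ now yields
$$\frac{f_t(x)}{2\Delta\rho^2}=\sum_{j=1}^Mv_j\phi_j(x)+O(V\rho).$$
The error is at most $\tau$ when $c_0$ is small enough. Taking $\Gamma=1/(2\Delta\rho^2)$ completes the proof. ∎
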